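# Viewing Each Epoch as an Implicit Step Leads to a Short Analysis of Minimax Optimization without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Schölkopf and Muehlebach showed that gradient descent ascent and the proximal point method, run with *Random Reshuffling* or *Shuffle Once*, solve strongly monotone finite-sum problems at the rate $\tilde O(e^{-K/5\kappa^2}+1/nK^2)$, even when the components are only Lipschitz. We prove their theorem in about a page, with the same step-sizes and no loss in the constants. The proof compares every iterate of an epoch with the last one. This gives a single identity, which both exhibits the epoch as an inexact implicit step and bounds the error of that step. One argument covers both algorithms and both sampling schemes, and it uses no derivatives, matrices or conditional expectations. It also saves a logarithmic factor and recovers the guarantee for adversarial orderings.

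## 1 Introduction

Many learning problems with competing objectives take the form

$$
\min_{x}\max_{y}\; F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y).
$$

Stochastic solvers for such problems usually make $K$ passes (epochs) over the data and use each component once per pass. Three ways of ordering the components are common.

**Random Reshuffling (RR):** Each epoch uses a fresh uniformly random permutation.

**Shuffle Once (SO):** All epochs use the same uniformly random permutation.

**Incremental Gradient (IG):** All epochs use the same deterministic permutation.

For smooth strongly convex minimization, RR and SO reach a mean squared error of $\tilde O(1/nK^2)$ once $K$ is large enough [1, 8]. Independent sampling gives $O(1/nK)$. The main theorem of Das et al. [3, Theorem 1] extends this improvement to strongly monotone operators, and hence to strongly convex-strongly concave $F$. It applies to both Gradient Descent Ascent (GDA) and the Proximal Point Method (PPM).

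The difficulty is that the components need not be monotone, so individual steps need not contract, and the operator need not be a gradient. Das et al. overcome this by linearizing each update and estimating the resulting products of Jacobians, once for GDA and once for PPM.

### 1.1 Contributions

**One short proof for GDA-RR/SO and PPM-RR/SO:** We derive a deterministic inequality for one epoch that holds for both algorithms and every permutation. Theorem 1 of [3] follows by summing a geometric series. The only inequalities we quote are those of Cauchy–Schwarz and Minkowski.

**A slightly sharper statement:** The noise term in our constant step-size bound stays bounded as $K$ grows. The factor $\log^3$ in the rate of [3] can therefore be replaced by $\log^2$.

**Adversarial orderings:** Changing one estimate gives Theorem 2 of [3], which includes IG.

The idea of comparing an epoch with an implicit step comes from Mishchenko et al. [8], who used it for gradients of convex components. Our observation is that, in unsquared norms, this comparison needs nothing from the components beyond Lipschitz continuity. Appendix C discusses earlier work. We do not revisit the separate result of [3] on alternating updates for two-sided PŁ objectives.

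## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb S_n$ for the permutations of $\{1,\dots,n\}$, and $\log_+u=\log\max\{1,u\}$. Given operators $\omega_1,\dots,\omega_n:\mathbb R^d\to\mathbb R^d$, we seek a root of $\nu=\frac1n\sum_i\omega_i$. In the minimax problem, $z=(x,y)$ and $\omega_i=(\nabla_xf_i,-\nabla_yf_i)$.

**Assumption 1 (Lipschitz Components).** For all $i,z,z'$, we have $|\omega_i(z)-\omega_i(z')|\le l|z-z'|$.

## 3 Analysis for Strongly Monotone Operators

Both algorithms start from $z^1_0=z_0$ and use a step-size $\alpha>0$. In epoch $k$, they take a permutation $\tau_k$ and compute, for $i=1,\dots,n$,

$$
z^k_i=z^k_{i-1}-\alpha\,\omega_{\tau_k(i)}(u^k_i),
\qquad
u^k_i=\begin{cases}z^k_{i-1}&\text{for GDA},\\ z^k_i&\text{for PPM}.\end{cases}
\tag{1}
$$

The next epoch starts from $z^{k+1}_0=z^k_n$. Our step-sizes satisfy $\alpha l<1$, so the PPM equation has a unique solution by the contraction principle.

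### 3.1 Setting

**Assumption 2 (Strong Monotonicity).** There is $\mu>0$ such that $\langle\nu(z)-\nu(z'),z-z'\rangle\ge\mu|z-z'|^2$ for all $z,z'$.

Assumptions 1 and 2 are exactly the hypotheses of [3, Theorem 1]. As in that theorem, $z^*$ denotes the unique root of $\nu$, and

$$
\kappa=\frac l\mu\ge1,\qquad \sigma_*^2=\frac1n\sum_{i=1}^n|\omega_i(z^*)|^2 .
$$

### 3.2 Analysis of RR/SO

**Theorem 1 (Convergence of GDA-RR/SO and PPM-RR/SO).** *Let Assumptions 1 and 2 hold and let $K\ge1$. For every $0<\alpha\le\mu/(5nl^2)$, all four methods satisfy*

$$
\mathbb E|z^{K+1}_0-z^*|^2\le 2e^{-n\alpha\mu K}|z_0-z^*|^2+\kappa^2\sigma_*^2\,n\alpha^2\min\{1,\;n\alpha\mu K\}.
\tag{2}
$$

*Moreover, with $\Lambda=\log_+(|\nu(z_0)|\,n^{1/2}K/\mu)$, there is a step-size in this range for which all four satisfy*

$$
\mathbb E|z^{K+1}_0-z^*|^2\le 2e^{-K/(5\kappa^2)}|z_0-z^*|^2+\frac{2\mu^2+\kappa^2\sigma_*^2\min\{4\Lambda^2,\;8\Lambda^3\}}{\mu^2nK^2}.
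\tag{3}
$$

*Proof outline.* The complete proof is in Appendix B.1. Within an epoch, move every evaluation point to the last iterate $z_n$. This writes $z_i-z_n$ as a sum of components evaluated at $z_n$, plus an error of norm at most $\Delta=\alpha l\sum_j|z_j-z_n|$. At $i=0$ the sum is $n\alpha\nu(z_n)$, so the epoch is an implicit full-batch step with error at most $\Delta$. Adding the norms of the same identity over $i$ bounds $\Delta$. The permutation then enters only through partial sums of the fixed vectors $\omega_j(z^*)$, whose second moments are explicit.

**Comparison with the original statement:** Taking the second entry of the minimum in (3) gives Theorem 1 of [3]. Doing so in (2) gives the noise term $l^2\sigma_*^2\alpha^3n^2K/\mu$ of their Theorems C.2 and D.2.

The bound in [3] is printed with $\log$ in place of $\log_+$. It tacitly assumes that the logarithm is positive, since the step-size chosen there is otherwise not positive. With a negative logarithm the printed bound is false in general. Indeed, adding large opposite constant vectors to two components preserves $\nu$ and $l$ but makes its right-hand side negative. The form (3) covers every initialization.

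**Comparison with the original proof:** The proof in [3] uses integrated Jacobians, an induction over noncommutative matrix products, and summation by parts. It then bounds an operator norm for GDA and, after a second derivation, a smallest singular value for PPM. Steps 1 and 2 of Appendix B.1 replace all of this.

### 3.3 Analysis under Adversarial Shuffling

In *Adversarial Shuffling* (AS), the permutations are arbitrary and may depend on the past iterates. IG is a special case.

**Theorem 2 (Convergence of GDA-AS and PPM-AS).** *Let Assumptions 1 and 2 hold, let $K\ge1$, and put $\Lambda'=\log_+(|\nu(z_0)|K/\mu)$. There is a step-size $0<\alpha\le\mu/(5nl^2)$ for which GDA and PPM satisfy*

$$
\max_{\tau_1,\dots,\tau_K\in\mathbb S_n}|z^{K+1}_0-z^*|^2\le 2e^{-K/(5\kappa^2)}|z_0-z^*|^2+\frac{2\mu^2+\kappa^2\sigma_*^2\min\{6\Lambda'^2,\;12\Lambda'^3\}}{\mu^2K^2}.
$$

Theorem 2 of [3] has $24\Lambda'^3$ in place of the minimum. The proof is in Appendix B.2.

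## 4 Conclusion

An epoch of GDA or PPM without replacement is an inexact implicit step, and the identity that shows this also controls the error. The proof uses less than Theorem 1 assumes. Strong monotonicity is needed only between $z$ and $z^*$. The permutations may depend on one another in any way, provided that each is uniformly distributed.

# Appendix

## A A Useful Lemma

For $\tau\in\mathbb S_n$, define

$$
s_i=\sum_{j\le i}\omega_{\tau(j)}(z^*),\qquad S(\tau)=\sum_{i=1}^{n-1}|s_i| .
$$

Since $\nu(z^*)=0$, we have $s_0=s_n=0$ and $\sum_{j>i}\omega_{\tau(j)}(z^*)=-s_i$. The following variance computation is classical; see [2], [8, Lemma 1] and [4, Lemma 2.1].

**Lemma A.1 (Partial sums at the root).** *If $\tau$ is uniform on $\mathbb S_n$, then $\mathbb E[S(\tau)^2]\le n^3\sigma_*^2/6$.*

*Proof.* If $n=1$, then $S=0$. Otherwise, by symmetry, $\mathbb E\langle\omega_{\tau(j)}(z^*),\omega_{\tau(j')}(z^*)\rangle$ takes a single value $c$ for all $j\ne j'$. Thus $\mathbb E|s_i|^2=i\sigma_*^2+i(i-1)c$, and $s_n=0$ forces $c=-\sigma_*^2/(n-1)$. By Cauchy–Schwarz,

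$$
\mathbb E[S^2]\le(n-1)\sum_{i=1}^{n-1}\mathbb E|s_i|^2=\sigma_*^2\sum_{i=1}^{n-1}i(n-i)=\frac{n^3-n}{6}\,\sigma_*^2 .\qquad\blacksquare
$$

## B Analysis of GDA and PPM without Replacement

### B.1 A Unified Proof of Theorem 1

Translate so that $z^*=0$, and put $t=n\alpha\mu$. The step-size condition and $\mu\le l$ give

$$
t\le n\alpha l\le\tfrac15,\qquad (n\alpha l)^2\le\tfrac t5 .
\tag{4}
$$

**Step 1: Anchoring at the end of the epoch.** In Steps 1 and 2, fix an epoch, drop the superscript $k$, and number the components in the order in which they are used. Let

$$
\Delta=\alpha l\sum_{i=0}^{n-1}|z_i-z_n| .
$$

Add the updates (1) from $i+1$ to $n$, and replace each $\omega_j(u_j)$ by $\omega_j(z_n)$. The resulting error has norm at most $\alpha l\sum_{j=1}^n|u_j-z_n|$, which is at most $\Delta$ for both algorithms. Hence, for $0\le i<n$,

$$
z_i-z_n=\alpha\sum_{j>i}\omega_j(z_n)+e_i,\qquad |e_i|\le\Delta .
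\tag{5}
$$

**Step 2: Using the identity twice.** At $i=0$, identity (5) reads $z_n+n\alpha\nu(z_n)=z_0-e_0$. Take the inner product with $z_n$. Strong monotonicity and Cauchy–Schwarz give

$$
(1+t)|z_n|\le|z_0|+\Delta .
$$

For general $i$, use $|\omega_j(z_n)-\omega_j(0)|\le l|z_n|$ in (5) to get

$$
|z_i-z_n|\le\alpha|s_i|+n\alpha l\,|z_n|+\Delta .
$$

Sum over $0\le i<n$ and multiply by $\alpha l$. By (4),

$$
\Delta\le\alpha^2lS+\tfrac t5|z_n|+\tfrac15\Delta,
\qquad\text{so}\qquad
\Delta\le\tfrac54\alpha^2lS+\tfrac t4|z_n| .
$$

Combining the two uses of (5) and restoring the superscripts, we obtain, for every permutation,

$$
\left(1+\tfrac{3t}4\right)|z^{k+1}_0|\le|z^k_0|+\tfrac54\alpha^2l\,S(\tau_k).
\tag{6}
$$

**Step 3: Summing over epochs.** Let $r_k=(\mathbb E|z^k_0|^2)^{1/2}$ and $\rho=(1+3t/4)^{-1}$. Under both RR and SO, each $\tau_k$ is uniform. Apply Minkowski's inequality, which needs no independence, to (6). Lemma A.1 then gives

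$$
r_{k+1}\le\rho\,(r_k+b),\qquad\text{where}\quad b^2=\tfrac{25}{96}\,\alpha^4l^2n^3\sigma_*^2=\tfrac{25}{96}\,t^2\kappa^2\sigma_*^2n\alpha^2 .
$$

Therefore $r_{K+1}\le\rho^Kr_1+bG$, where $G=\sum_{k=1}^K\rho^k$.

Since $G\le\frac4{3t}$ and $G\le K$, we have $G^2\le\frac{16}{9t^2}\min\{1,tK\}$. Since $t\le1/5$, we also have $\rho^{-2}\ge1+3t/2\ge e^t$. It follows that

$$
r_{K+1}^2\le2\rho^{2K}r_1^2+2b^2G^2\le2e^{-tK}r_1^2+\tfrac{25}{27}\,\kappa^2\sigma_*^2n\alpha^2\min\{1,tK\},
$$

which proves (2).

**Step 4: Choosing the step-size.** Here $z_0$ again denotes the initial point. Strong monotonicity gives

$$
|z_0|^2\le\frac{|\nu(z_0)|^2}{\mu^2}\le\frac{e^{2\Lambda}}{nK^2}.
$$

If $\Lambda>0$, take the step-size of [3],

$$
\alpha=\min\left\{\frac{\mu}{5nl^2},\;\frac{2\Lambda}{\mu nK}\right\}.
$$

The first term of (2) is then either $2e^{-K/(5\kappa^2)}|z_0|^2$ or $2e^{-2\Lambda}|z_0|^2\le2/(nK^2)$. Since $n\alpha\mu K\le2\Lambda$, the second term is at most $4\kappa^2\sigma_*^2\Lambda^2\min\{1,2\Lambda\}/(\mu^2nK^2)$. This gives (3).

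If $\Lambda=0$, then $|z_0|^2\le1/(nK^2)$. As $\alpha\to0$, the right-hand side of (2) tends to $2|z_0|^2$, which is strictly smaller than the right-hand side of (3). So every sufficiently small $\alpha>0$ works. $\blacksquare$

### B.2 Proof of Theorem 2

The vector $s_i$ is both the sum of the first $i$ vectors $\omega_{\tau(j)}(z^*)$ and minus the sum of the others. Hence $2|s_i|\le\sum_j|\omega_j(z^*)|\le n\sigma_*$, and $S(\tau)^2\le n^4\sigma_*^2/4$ for every $\tau$. This is the bound of Lemma A.1 multiplied by $3n/2$.

Inequality (6) holds for every permutation, so Step 3, without expectations, yields

$$
|z^{K+1}_0-z^*|^2\le2e^{-n\alpha\mu K}|z_0-z^*|^2+\tfrac32\kappa^2\sigma_*^2n^2\alpha^2\min\{1,n\alpha\mu K\}.
$$

Now apply Step 4 with $\Lambda'$ in place of $\Lambda$, using $|z_0-z^*|^2\le e^{2\Lambda'}/K^2$. $\blacksquare$

## C Literature Review

Treating an epoch as a perturbed full-batch step is an old idea in the study of incremental methods [9]. Ying et al. [11] used it to obtain an $O(\alpha^2)$ mean squared error for RR. The linearization in [3] is close to the one Ahn et al. [1] used for minimization. The contraction of an implicit step under strong monotonicity, which opens our Step 2, is the standard resolvent estimate [10].

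The closest antecedent of our proof is the work of Mishchenko et al. [8]. We take two ideas from it. One is to measure deviations from the end of the epoch, which amounts to comparing the epoch with an implicit step. The other is to express the noise through partial sums at the solution, which treats RR and SO alike and is also used in [3]. Their proofs are short, but those covering SO rely on Bregman divergences of convex components. Such divergences are unavailable under Assumptions 1 and 2.

Later work gives related bounds. Emmanouilidis et al. [5] analyze the extragradient method. They split the squared distance into a full-batch term, an oracle-error term and a drift term, and estimate these with the help of a variance bound valid at arbitrary points. Emmanouilidis et al. [6, Theorem 4.1] treat a perturbed form of explicit RR under quasi-strong monotonicity. They obtain the factor $1-n\alpha\mu/2$ per epoch and the noise term $8\kappa^2\sigma_*^2n\alpha^2$. Thus, for explicit RR, neither a noise term bounded in $K$ nor the weaker monotonicity assumption is new here. Li [7] obtains a bound of similar form for RR in strongly convex minimization with nonconvex components. As stated in [4, Section 3.1], it requires $n\alpha\le\mu/(32l^2)$, and its noise constant depends on the initial distance.

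None of these bounds contains Theorem 1 of [3], which includes both PPM and SO, and we know of no later proof of that full statement. Our argument is also shorter than the usual route, described in [4, Section 2.2] and [5, Section 2.1], which anchors at the start of the epoch and works with squared errors. It needs no contraction estimate for an explicit step, no splitting of squares within an epoch, no variance bound away from $z^*$, and no conditioning on the past. Identity (5) supplies both the contraction and the drift bound, and randomness enters only after the deterministic inequality (6) is established.
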